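\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title{Sharp temperature thresholds for Poisson statistics\\ at the edge of $\beta$-ensembles over classes of weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the inverse temperature $\beta$ of an $n$-particle $\beta$-ensemble must tend to zero for the edge to be Poisson for every fixed weight in a given class. For bounded weights with all moments finite, the necessary and sufficient condition is $\beta=O(1/n)$. For weights $e^{-V}$ where $V$ grows at least like a positive power and $V'$ at most polynomially, it is $\beta\log n\to0$. Within the regime $n\beta\to0$, the extremes keep the limit and the normalization of independent particles, for every bounded weight with a finite moment of some positive order, if and only if $n\beta\log n\to0$. This is the condition under which Pakzad treated the Gaussian weight. Necessity is proved by examples. They include explicit weights with potential of order $(\log x)^p$, $1<p<2$, whose edge changes at $\beta\asymp n^{1-2/p}$ from a Poisson process to a crystal, through the edge of the one-dimensional jellium.
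\end{abstract}

\section{Introduction}

The largest particles of a log-gas are subject to two competing effects, repulsion and entropy. At a fixed inverse temperature $\beta>0$, repulsion survives in the limit: the edge of the Gaussian $\beta$-ensemble converges to the spectrum of the stochastic Airy operator \cite{DE,RRV}. At $\beta=0$ the particles are independent, and their extremes are described by a Poisson process \cite{Resnick}. This article concerns the high temperature regime between the two, in which $\beta=\beta_n>0$ tends to $0$ as the number $n$ of particles grows.

We call \emph{weight} a bounded measurable function $w\geq0$ on $\R$ with $0<\int w<\infty$. The associated $\beta$-ensemble is
\begin{equation}\label{model}
P^w_{n,\beta}(\dd\lam_1,\ldots,\dd\lam_n):=\frac1{Z^w_{n,\beta}}\,|\Delta_n(\lam)|^\beta\prod_{i=1}^n w(\lam_i)\,\dd\lam_i,
\qquad \Delta_n(\lam):=\prod_{i<j}(\lam_i-\lam_j).
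\end{equation}
As in extreme value theory, the weight does not depend on $n$. We write $u\ll v$, or $v\gg u$, when $u/v\to0$ as $n\to\infty$.

When $n\beta$ has a finite limit, Poisson statistics in the bulk were obtained by Benaych-Georges and P\'ech\'e \cite{BP} for the Gaussian weight, and by Nakano and Trinh \cite{NT} and Lambert \cite{Lambert} for general potentials. At the edge, Allez and Dumaz \cite{AD} and Dumaz and Labb\'e \cite{DL} studied the limit $\beta\to0$ taken after $n\to\infty$. Pakzad \cite{Pakzad} took both limits together. He proved that for the Gaussian weight and
\begin{equation}\label{pak}
\beta\ll\frac1{n\log n},
\end{equation}
the extremes converge to the same Poisson process as independent particles, with the same normalization. He regarded the logarithm in \eqref{pak} as a limitation of the method \cite[Remark 1.7]{Pakzad}. Lambert \cite[Theorems 1.8 and 3.4]{Lambert} then proved a Poisson limit at the edge when $n\beta$ has a finite limit, with a centering that depends on $\beta$. His result covers the weights $e^{-|x|^\alpha}$, and others under technical assumptions. For work on the regime $1/n\ll\beta\ll1$ away from the edge, see \cite{DGLP,PPT}.

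In the discussion of his bulk theorem, Lambert records the expectation that microscopic statistics are Poisson for any confining potential as soon as $\beta\to0$. We show that this fails at the edge, and we find exactly how far the conclusions of \cite{Pakzad} extend over three classes of weights.

A general weight need not admit an affine normalization, so we unfold the particles. Set
$$N(A):=\#\{i:\lam_i\in A\},\qquad \rho_n(A):=\E N(A),$$
$$T_n(x):=\rho_n((x,\infty)),\qquad T_n^0(x):=n\,\frac{\int_x^\infty w}{\int_\R w}.$$
Let $\Pi$ be the Poisson process of intensity $1$ on $[0,\infty)$. Given $(\beta_n)$, we say that $w$ has
\begin{itemize}
\item a \emph{Poisson edge} if $\xi_n:=\sum_i\delta_{T_n(\lam_i)}$ converges in distribution to $\Pi$;
\item a \emph{classical edge} if $\sum_i\delta_{T^0_n(\lam_i)}$ converges in distribution to $\Pi$.
\end{itemize}
The second notion imposes the normalization of independent particles, as in \cite{Pakzad}. The first leaves the normalization free (see Remark \ref{free}). The three classes $\W_1\supset\W_2\supset\W_3$ are:
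\begin{itemize}
\item $\W_1$, the weights with $\int|x|^\eps w(x)\,\dd x<\infty$ for some $\eps>0$;
\item $\W_2$, the weights with all moments finite;
\item $\W_3$, the weights $e^{-V}$ with $V\in C^1(\R)$ such that, for some $\eps>0$ and all large $|x|$, one has $V(x)\geq|x|^\eps$ and $|V'(x)|\leq|x|^{1/\eps}$.
\end{itemize}

\begin{Th}\label{main}
Let $0<\beta=\beta_n\ll1$.
\begin{itemize}
\item[(a)] Assume $n\beta\ll1$. Every $w\in\W_1$ has a classical edge if and only if $\beta\ll\dfrac1{n\log n}$.
\item[(b)] Every $w\in\W_2$ has a Poisson edge if and only if $\beta=O\Big(\dfrac1n\Big)$.
\item[(c)] Every $w\in\W_3$ has a Poisson edge if and only if $\beta\ll\dfrac1{\log n}$.
\end{itemize}
\end{Th}

Thus \eqref{pak} is the optimal hypothesis over $\W_1$, and the regime of \cite{Lambert} is the optimal one over $\W_2$. For a Poisson edge over $\W_3$, the factor $n$ can be removed from \eqref{pak} but the logarithm cannot. The positive statements require no convexity and no assumption on an equilibrium measure. Their proof gives a Poisson limit for $N(A_n)$ for any Borel sets such that $\rho_n(A_n)$ has a finite limit. It therefore also covers the windows between edge and bulk introduced in \cite{Pakzad}.

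Necessity in (a) is shown by the Cauchy weight. The next theorem gives the examples for (b) and (c). We write $\lam_{(1)}>\lam_{(2)}>\cdots$ for the ordered particles.

\begin{Th}\label{examples}
Let $0<\beta=\beta_n\ll1$.
\begin{itemize}
\item[(i)] Assume $n\beta\to\infty$ along a subsequence. There exist a unimodal weight $w\in\W_2$, carried by $(0,\infty)$, smooth there and in the Gumbel domain of attraction, and sequences $m=m(n)$, $\sigma=\sigma(n)>0$, such that along this subsequence
$$\frac{\log\lam_{(1)}-m}{\sigma}\xrightarrow{\ \mathrm{law}\ }\mathcal N(0,1),\qquad\frac{\log\lam_{(2)}-m}{\sigma}\xrightarrow{\ \p\ }-\infty.$$
\item[(ii)] Assume $\beta\log n\geq c>0$ along a subsequence. There exist a smooth $w\in\W_3$ with
$$e^{-x^2/2}\leq w(x)\leq(1+|x|)^{21}e^{-x^2/2},$$
and levels $y_n$, such that along a further subsequence the probabilities $p_k:=\p(N((y_n,\infty))=k)$ satisfy $p_1/p_0\to1$ and $\limsup 2p_2/p_0\leq e^{-c}$.
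\end{itemize}
In both cases the edge is not Poisson.
\end{Th}

These weights are constructed from the sequence $(\beta_n)$. When $\beta$ is a power of $n$, explicit weights suffice, and we can describe the whole transition. For a function $U$ on $\R$, set
\begin{equation}\label{wU}
w_U(x):=x^{-1}e^{-U(\log x)}\one_{\{x>0\}}.
\end{equation}
For $\theta>0$, take independent variables $Y_i\sim\mathcal N(-(i-1)\theta,1)$, $i\geq1$. Let $\mathcal J_\theta$ be the limit as $k\to\infty$, in the sense of finite-dimensional distributions, of their law conditioned on $Y_1>\cdots>Y_k$. This is the edge of the one-dimensional Coulomb gas in a quadratic field, or jellium \cite{Baxter,DKMSS,CGJ}.

\begin{Th}\label{transition}
Fix $1<p<2$, and let $w=w_U$ with $U(u)=\frac1p(1+u^2)^{p/2}$. Assume $0<\beta\ll1$ and $\beta n^{2/p-1}\to\tau\in[0,\infty]$. Define $m_i$ by $U'(m_i)=\beta(n-i)$, and set $\sigma:=U''(m_1)^{-1/2}$.
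\begin{itemize}
\item If $\tau=0$, the edge is Poisson.
\item If $0<\tau<\infty$, the sequence $\big((\log\lam_{(i)}-m_1)/\sigma\big)_{i\geq1}$ converges to $\mathcal J_\theta$, where $\theta=(p-1)^{-1/2}\tau^{p/(2p-2)}$.
\item If $\tau=\infty$, the sequence $\big((\log\lam_{(i)}-m_i)/\sigma\big)_{i\geq1}$ converges to independent standard Gaussian variables, and $m_i-m_{i+1}\gg\sigma$ for each fixed $i$.
\end{itemize}
In the last two cases, the convergence is that of finite-dimensional distributions, and the edge is not Poisson.
\end{Th}

As $p$ varies, the critical value $\beta=n^{1-2/p}$ runs through all powers of $n$ strictly between $1/n$ and $1$.

\begin{rmk}
The closest example of a non-Poisson limit at high temperature that we know is due to Dumaz and Magaldi \cite{DM}, at the hard edge of the Laguerre ensemble. There the weight depends on $\beta$, and its singularity becomes non-integrable as $\beta\to0$. Our weights are fixed and bounded. At fixed $\beta$, potentials of order $(\log x)^p$ appear in the physics literature \cite{BBP,CM}, and the crystal picture for weak confinement goes back to \cite{BBP}. The example in Theorem \ref{examples}(ii) uses narrow wells beyond the edge, an idea related to the birth of a cut \cite{Eynard}.
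\end{rmk}

The thresholds of Theorem \ref{main} concern classes, and a particular weight can do better. For the Gaussian weight we obtain the exact range of the limit theorem of \cite{Pakzad} within the regime $n\beta\ll1$.

\begin{cor}\label{gauss}
Let $w(x)=e^{-x^2/2}$ and $0<\beta\ll1/n$. Let $\delta_n\to\delta\in(0,\infty]$ with $\log\delta_n\ll\sqrt{\log n}$, and set
$$a_n:=\delta_n\sqrt{2\log n},\qquad b_n:=\sqrt{2\log n}-\frac{\log\log n+2\log\delta_n+\log4\pi}{2\sqrt{2\log n}}.$$
Then $\sum_i\delta_{a_n(\lam_i-b_n)}$ converges to the Poisson process on $\R$ with intensity $e^{-x/\delta}\dd x$ if and only if $n\beta\log\log n\ll1$.
\end{cor}

So the extension to all $n\beta\ll1$ expected in \cite[Remark 1.7]{Pakzad} requires a different centering. For $\delta<\infty$ this can already be read from \cite[Theorem 1.8]{Lambert}.

In Section \ref{sec2} we prove a criterion for Poisson convergence which needs no asymptotics of partition functions. It combines a known reverse Cauchy--Schwarz inequality for the two-point function with the ordinary Cauchy--Schwarz inequality. Section \ref{sec3} contains the sufficiency parts of Theorem \ref{main}, the necessity in (a), and Corollary \ref{gauss}. Section \ref{sec4} proves Theorems \ref{examples}(i) and \ref{transition}, and Section \ref{sec5} proves Theorem \ref{examples}(ii).

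\section{General model of the $\beta$-ensemble for $\beta\ll1$}\label{sec2}

Throughout, $0<\beta\leq1/2$ and $\gamma:=\beta(n-1)$. Since $|x-y|\leq(1+|x|)(1+|y|)$, the law \eqref{model} is defined as soon as
\begin{equation}\label{integr}
0<\int(1+|x|)^\gamma w(x)\,\dd x<\infty.
\end{equation}
All asymptotic statements may be read along a subsequence.

\subsection{Background and preliminaries}

The first lemma is a consequence of the theory of Lorentzian polynomials \cite{ALOV,BH}, which Zhang \cite[Propositions 2.4 and 2.5]{Zhang} applied to $\beta$-ensembles. We need it for arbitrary weights, so we include a proof. It follows Oppenheim's descent argument \cite{Opp}.

\begin{lem}\label{reverse}
Let $n\geq2$ and let $w\geq0$, not necessarily bounded, satisfy \eqref{integr}. For every bounded measurable real function $f$,
$$\E[f(\lam_1)f(\lam_2)]\leq(\E f(\lam_1))^2.$$
\end{lem}

\begin{proof}
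Let $n=2$. From $|x|^\beta=c_\beta\int(1-\cos sx)|s|^{-1-\beta}\dd s$, with $c_\beta>0$, we see that the form $(f,g)\mapsto\E[f(\lam_1)g(\lam_2)]$ is negative semidefinite on the hyperplane $\int fw=0$. It is therefore not positive definite on any plane. It equals $1$ at $(1,1)$, so the Gram determinant of $1$ and $f$ is nonpositive. This is the claim.

Let $n\geq3$. The operator $Sf(x):=\E[f(\lam_2)\mid\lam_1=x]$ is a self-adjoint contraction on $L^2$ of the law of $\lam_1$. Given $\lam_3=z$, the other particles form an ensemble with weight $|x-z|^\beta w(x)$. By induction,
$$\langle f,Sf\rangle=\E\big[\E[f(\lam_1)f(\lam_2)\mid\lam_3]\big]\leq\langle Sf,Sf\rangle.$$
Hence $S\leq S^2$, and the spectrum of $S$ lies in $[-1,0]\cup\{1\}$. If $Sf=f$, then $f(\lam_1)=f(\lam_2)$ almost surely. This forces $f$ to be constant, because $(\lam_1,\lam_2)$ has an almost everywhere positive density on $\{w>0\}^2$. Thus $S\leq0$ on the orthogonal complement of the constants.
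\end{proof}

\begin{lem}\label{counts}
\begin{itemize}
\item[(i)] For a Borel set $A$, the function $G(t):=\E\,t^{N(A)}$ is log-concave on $(0,\infty)$. In particular,
\begin{equation}\label{var}
\operatorname{Var}N(A)\leq\rho_n(A),\qquad\E\,2^{N(A)}\leq e^{\rho_n(A)}.
\end{equation}
If $p_k:=\p(N(A)=k)$ and $p_0>0$, then
\begin{equation}\label{pk}
2p_0p_2\leq p_1^2,\qquad\rho_n(A)\leq p_1/p_0.
\end{equation}
\item[(ii)] If $N(A_n)$ converges in law, then $\rho_n(A_n)$ converges to the mean of the limit, which is finite.
\item[(iii)] If the edge is Poisson and $N((y_n,\infty))$ converges in law along a subsequence, then its limit is a Poisson law, possibly of mean $0$.
\end{itemize}
\end{lem}

\begin{proof}
The measure $\p_t:=t^{N(A)}\p/G(t)$ is the ensemble with weight $w_t:=t^{\one_A}w$. By Lemma \ref{reverse},
\begin{equation}\label{logG}
t^2(\log G)''(t)=\E_t[N(A)(N(A)-1)]-(\E_tN(A))^2\leq0.
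\end{equation}
This inequality and the tangent line of $\log G$ at $t=1$ give \eqref{var}. The inequalities \eqref{pk} say that $(\log G)''(0)\leq0$ and $(\log G)'(1)\leq(\log G)'(0)$.

If $N(A_n)$ is tight, then \eqref{var} and Chebyshev's inequality show that $\rho_n(A_n)$ is bounded. Hence $N(A_n)$ is bounded in $L^2$, which gives (ii).

The intensity of $\xi_n$ is Lebesgue measure on $[0,n]$, and $N((y_n,\infty))=\xi_n([0,T_n(y_n)])$ almost surely. In the setting of (iii), $T_n(y_n)$ tends to some finite $\alpha$ by (ii). The count then differs from $\xi_n([0,\alpha])$ by $o(1)$ in $L^1$, and (iii) follows.
\end{proof}

\begin{rmk}\label{free}
Suppose that $\sum_i\delta_{\psi_n(\lam_i)}$ converges to $\Pi$ for some decreasing bijections $\psi_n:\R\to(0,\infty)$. By (ii) and monotonicity, $T_n\circ\psi_n^{-1}$ tends to the identity uniformly on bounded sets, so the edge is Poisson. Our counterexamples therefore cannot be removed by such a change of normalization.
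\end{rmk}

\subsection{Two-point function and Poisson convergence}

We use Kallenberg's criterion \cite[Proposition 3.22]{Resnick}. Point processes $\chi_n$ on an interval converge to the Poisson process with diffuse Radon intensity $\mu$ if $\E\chi_n(B)\to\mu(B)$ and $\p(\chi_n(B)=0)\to e^{-\mu(B)}$ for every finite union $B$ of relatively compact intervals. Thus the edge is Poisson if $N(T_n^{-1}(B))$ is asymptotically Poisson for each such $B\subset[0,\infty)$.

Let $h$ be a positive measurable function, which may depend on $n$. For a Borel set $J$, define
$$d(x,y):=|x-y|^\beta h(x)h(y),\qquad\eta_n(J):=\E\sum_{i\neq j}\one_J(\lam_i)\one_J(\lam_j)\left|\frac1{d(\lam_i,\lam_j)}-1\right|.$$

\begin{Prop}\label{tool}
Let $A_n\subset J_n$ be Borel sets such that $\rho_n(A_n)\to\alpha<\infty$, $\rho_n(J_n)\to\infty$ and $\eta_n(J_n)\to0$. Then $N(A_n)$ converges to the Poisson law of mean $\alpha$.
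\end{Prop}

\begin{proof}
Write $A=A_n$ and $J=J_n$, and keep the notation $G$, $\p_t$, $w_t$ of the previous proof. Fix $t_0\in(0,1)$. The estimates below are uniform in $t\in[t_0,1]$.

By Jensen's inequality $G(t)\geq t^{\rho_n(A)}$, so $\p_t\leq C\p$. Hence $\alpha_t:=\E_tN(A)$ is bounded. Also $M_t:=\E_tN(J)\to\infty$, because \eqref{var} gives $\p_t(N(J)\leq\rho_n(J)/2)\leq4C/\rho_n(J)$.

For bounded $f,g$ vanishing outside $J$, let
$$\mathcal K(f,g):=\E_t\sum_{i\neq j}\frac{f(\lam_i)g(\lam_j)}{d(\lam_i,\lam_j)}.$$
Division by $d$ removes the interaction between the two selected particles. So $\mathcal K(f,f)$ is a positive multiple of
$$\int_{\R^{n-2}}\bigg(\int\frac{f(x)}{h(x)}\prod_{l=1}^{n-2}|x-z_l|^\beta\,w_t(x)\,\dd x\bigg)^{2}|\Delta_{n-2}(z)|^\beta\prod_{l=1}^{n-2}w_t(z_l)\,\dd z_l,$$
and $\mathcal K$ is positive semidefinite.

When $f$ and $g$ are indicator functions, replacing $d$ by $1$ changes $\mathcal K(f,g)$ by at most $C\eta_n(J)=o(1)$. The variance bound \eqref{var}, applied to $\p_t$, then gives
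$$\mathcal K(\one_J,\one_J)\leq M_t^2+o(1),\qquad\mathcal K(\one_A,\one_J)\geq\alpha_tM_t-\sqrt{\alpha_tM_t}-\alpha_t-o(1).$$
By the Cauchy--Schwarz inequality for $\mathcal K$,
$$\E_t[N(A)(N(A)-1)]=\mathcal K(\one_A,\one_A)+o(1)\geq\alpha_t^2-o(1).$$
Together with \eqref{logG}, this shows that $(\log G)''\to0$ uniformly on $[t_0,1]$. Since $G(1)=1$ and $G'(1)\to\alpha$, we obtain $G(t)\to e^{\alpha(t-1)}$ for every $t\in(0,1]$.
\end{proof}

\subsection{Estimates: the density of one particle}

Let $q$ denote the conditional density of $\lam_1$ given $\lam_2,\ldots,\lam_n$. Part (i) below is a conditional form of Lambert's Wegner estimate \cite[Proposition 2.1]{Lambert}.

\begin{lem}\label{density}
Let $w\in\W_1$ satisfy \eqref{integr} and $\int w=1$.
\begin{itemize}
\item[(i)] One has $q(x)\leq e^{C\gamma}(1+|x|)^\gamma w(x)$, where $C$ depends only on $w$.
\item[(ii)] If $n\beta\ll1$, then $\rho_n$ has density $(1+o(1))\,n(1+|x|)^\gamma w(x)$, uniformly in $x\in\R$.
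\item[(iii)] If $w\geq w(x)/e$ on $[x-s,x+s]$, then $q(x)\leq8n^2/s$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\ell(x,y):=\log\frac{(1+|x|)(1+|y|)}{|x-y|}$. Since $1+|x|\leq(1+|y|)(1+|x-y|)$,
$$0\leq\ell(x,y)\leq2\log(1+|y|)+\log(1+|x-y|^{-1}).$$
The last term is square integrable in $y$, and $w$ is bounded and has a moment. Hence $\sup_x\int\ell(x,y)^2w(y)\,\dd y<\infty$. With $v(x):=(1+|x|)^\gamma w(x)$, we have
$$q(x)=\frac{v(x)\exp\big(-\beta\sum_{j\geq2}\ell(x,\lam_j)\big)}{\int v(y)\exp\big(-\beta\sum_{j\geq2}\ell(y,\lam_j)\big)\dd y}.$$
By $v\geq w$ and Jensen's inequality, the denominator is at least $e^{-C\gamma}$. This proves (i). It also proves the upper bound in (ii), since $\rho_n$ has density $n\,\E q(x)$.

If $\gamma\to0$, the denominator is at most $\int v=1+o(1)$. Jensen's inequality gives
$$\E q(x)\geq(1-o(1))\,v(x)\,e^{-\gamma\,\E\ell(x,\lam_2)}.$$
By (i) and Cauchy--Schwarz, $\E\ell(x,\lam_2)$ is bounded uniformly in $x$. This proves (ii).

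For (iii), let $H$ be the maximum on $[x-s,x+s]$ of $|\chi|$, where $\chi(y):=\prod_{j\geq2}(y-\lam_j)$. Markov's inequality for polynomials gives $|\chi'|\leq n^2H/s$ on this interval. Hence $|\chi|\geq H/2$ on a subinterval of length $s/(2n^2)$, and
$$\int w|\chi|^\beta\geq\frac{s}{2^{1+\beta}e\,n^2}\,w(x)|\chi(x)|^\beta.$$
The claim follows since $2^{3/2}e<8$.
\end{proof}

\section{Poisson limit below the thresholds}\label{sec3}

\subsection{Polynomial scales}

When $\beta\log n\ll1$, the factor $|x-y|^\beta$ is close to $1$ at all distances that are polynomial in $n$. It is enough to check that other distances do not contribute.

\begin{Prop}\label{poly}
Assume $\beta\log n\ll1$. Suppose that, for some $C>0$ and $I_n:=[-n^C,n^C]$, we have $\rho_n(\R\setminus I_n')\to0$ and $q\leq n^C$ on $I_n'$, for some intervals $I_n'\subset I_n$. If $A_n$ are Borel sets with $\rho_n(A_n)\to\alpha<\infty$, then $N(A_n)$ converges to the Poisson law of mean $\alpha$. In particular, the edge is Poisson.
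\end{Prop}

\begin{proof}
We may assume $A_n\subset I_n'$. As $\rho_n$ is diffuse, we can choose $A_n\subset J_n\subset I_n'$ such that $M_n:=\rho_n(J_n)\to\infty$ and $M_n^2\beta\log n\to0$. Take $h=1$.

A pair of particles in $J_n$ at distance at least $s:=n^{-2C-6}$ has $|1/d-1|=O(\beta\log n)$. By \eqref{var}, the expected number of ordered pairs in $J_n$ is at most $M_n^2$. For a closer pair, $|1/d-1|\leq|\lam_i-\lam_j|^{-1/2}$. By the bound on $q$, the closer pairs contribute at most $n^2\cdot n^C\cdot4\sqrt s=4/n$ to $\eta_n(J_n)$. So $\eta_n(J_n)\to0$, and Proposition \ref{tool} applies.
\end{proof}

\subsection{The three classes}

We normalize $\int w=1$ and apply Proposition \ref{poly} with $I_n'=[-R,R]$, where $R$ is a power of $n$.

\begin{proof}[Proof of sufficiency in Theorem \ref{main}(b)]
Here $\gamma$ is bounded. Take $R=n$. Since all moments are finite, Lemma \ref{density}(i) gives $\rho_n(\R\setminus I_n')\to0$. It also bounds $q$ on $I_n'$ by a power of $n$.
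\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{main}(c)]
Take $R=n^{2/\eps}$. For $|x|\geq R$ we have $\gamma\leq n\leq|x|^{\eps/2}$. Lemma \ref{density}(i) then gives $q(x)\leq e^{-|x|^\eps/2}$ for large $n$, so $\rho_n(\R\setminus I_n')\to0$. On $I_n'$, Lemma \ref{density}(iii) applies with $s=(2R)^{-1/\eps}$ and bounds $q$ by a power of $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Assume \eqref{pak}, let $w$ have a finite moment of order $\eps$, and take $R=n^{4/\eps}$. Once $\gamma\leq\eps/2$,
$$n\int_{|x|>R}(1+|x|)^\gamma w(x)\,\dd x=O(nR^{-\eps/2})=o(1).$$
On $I_n'$, the factor $(1+|x|)^\gamma$ tends to $1$ uniformly. By Lemma \ref{density}, Proposition \ref{poly} applies, and $\rho_n((T_n^0)^{-1}(B))$ tends to the length of $B$ for every finite union $B\subset[0,\infty)$ of bounded intervals. So the edge is classical.

Conversely, assume $n\beta\ll1$, and $n\beta\log n\geq c>0$ along a subsequence. Take $w(x)=1/(\pi(1+x^2))$. The set $A_n:=\{T_n^0\leq1\}$ is a half-line $[x_n,\infty)$ with $x_n\sim n/\pi$. By Lemma \ref{density}(ii),
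$$\rho_n(A_n)\geq(1+o(1))\,n^\gamma\geq e^c+o(1)$$
along the subsequence. A classical edge would give $\rho_n(A_n)\to1$, by Lemma \ref{counts}(ii).
\end{proof}

\subsection{The Gaussian weight}

\begin{proof}[Proof of Corollary \ref{gauss}]
Let $D_n:=\log\log n+2\log\delta_n+\log4\pi$. Expanding $b_n^2$ gives
\begin{equation}\label{exact}
\frac{n\,e^{-b_n^2/2}}{a_n\sqrt{2\pi}}=\exp\Big(-\frac{D_n^2}{16\log n}\Big),
\end{equation}
which tends to $1$. By Lemma \ref{density}(ii), the rescaled process has intensity
$$(1+o(1))\,(\log n)^{\gamma/2}\,e^{-x/\delta}\,\dd x,$$
locally uniformly in $x$. If $\gamma\log\log n\to0$, we conclude by Kallenberg's criterion and Proposition \ref{poly}, whose hypotheses were checked for (b). Conversely, convergence of the process forces $(\log n)^{\gamma/2}\to1$, by Lemma \ref{counts}(ii).
\end{proof}

\begin{rmk}
If $\beta=0$ and $\log\delta_n=c\sqrt{\log n}$ with $c>0$, then \eqref{exact} gives the limiting intensity $e^{-c^2/4}$. So with this centering the hypothesis on $\delta_n$ cannot be relaxed to $\log\delta_n\ll\log n$, contrary to the last item of \cite[Theorem 1.1]{Pakzad}.
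\end{rmk}

\section{Weakly confining weights for $n\beta\gg1$}\label{sec4}

\subsection{Formulation in logarithmic coordinates}

We call $U$ \emph{admissible} if it is smooth and even, $U''>0$, $U'(u)\to\infty$ as $u\to\infty$, and
\begin{equation}\label{adm}
-3U''(u)\leq uU'''(u)\leq0\qquad\text{for all }u.
\end{equation}
The weight $w_U$ of \eqref{wU} is then bounded and unimodal, and all its moments are finite. With $V:=-\log w_U$ and $u=\log x$, we have
$$\Big(\frac1{V'}\Big)'(x)=\frac1{1+U'(u)}-\frac{U''(u)}{(1+U'(u))^2}\xrightarrow[x\to\infty]{}0.$$
This implies the von Mises condition, so $w_U$ lies in the Gumbel domain of attraction \cite[Section 1.1]{Resnick}.

Put $u_i:=\log\lam_{(i)}$. As in \cite{BBP}, we factor the larger particle out of each difference. The density of $(u_1,\ldots,u_n)$ is then proportional to
\begin{equation}\label{chain}
\prod_{i=1}^ng_i(u_i)\prod_{i<j}r(u_i-u_j),
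\end{equation}
where
$$g_i(u):=e^{-U(u)+\beta(n-i)u},\qquad r(t):=(1-e^{-t})^\beta\one_{\{t>0\}}.$$
The mode $m_i$ of $g_i$ solves $U'(m_i)=\beta(n-i)$. Set $m:=m_1$ and $\sigma:=U''(m)^{-1/2}$. On $[0,\infty)$ the function $U'$ is concave and vanishes at $0$, so its inverse is convex. Hence $m_j\leq m_i(n-j)/(n-i)$ for $i<j$, and
\begin{equation}\label{spacing}
m_i-m_j\geq(j-i)\,\frac{m_i}n,\qquad i\leq j.
\end{equation}
We shall work in the regime
\begin{equation}\label{regime}
n\beta\gg1,\qquad\log(n\beta)\ll\sigma\ll m.
\end{equation}
Fix $K\geq1$ and let $L:=\log(4n\beta)$, so that $L\ll\sigma$. By \eqref{adm}, for large $n$ we have $U''\geq1/(2\sigma^2)$ on $[-m-K\sigma,m+K\sigma]$. For large $n$ and all $i\leq n$, it follows that
\begin{equation}\label{hyp}
r(L)^n\geq\frac12,\qquad\mp(\log g_i)'(u)\geq\frac K{2\sigma}\quad\text{whenever }\pm(u-m_i)\geq K\sigma.
\end{equation}

\subsection{Estimates on the ordered particles}

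The next two lemmas hold for any probability density of the form \eqref{chain} satisfying \eqref{hyp}, with $r:\R\to[0,1]$ nondecreasing. We set $u_0:=+\infty$ and $u_{n+1}:=-\infty$.

\begin{lem}\label{step}
There are random variables $\zeta_i,\zeta_i'\geq0$ such that
\begin{align}
u_i&\leq\max(u_{i+1}+L,\ m_i+K\sigma)+2\sigma\zeta_i/K,\label{up}\\
u_i&\geq\min(u_{i-1}-L,\ m_i-K\sigma)-2\sigma\zeta_i'/K.\label{down}
\end{align}
They satisfy $\E\exp\big(\frac12\sum_{l=i}^j\zeta_l\big)\leq3^{j-i+1}$ for $i\leq j$, and likewise for $\zeta'$.
\end{lem}

\begin{proof}
Given $u_{i+1},\ldots,u_n$, the density $f$ of $u_i$ is proportional to $g_iFH$. Here $F(u):=\prod_{j>i}r(u-u_j)$, and $H$ is the integral over $u_1,\ldots,u_{i-1}$. The function $H$ depends on $u$ only through the factors $r(u_l-u)$, so it is nonincreasing.

Let $s$ be the maximum in \eqref{up}. On $[s,\infty)$ we have $1/2\leq F\leq1$. Hence $f(u+t)\leq2e^{-Kt/(2\sigma)}f(u)$ for $u\geq s$ and $t\geq0$. Define $\zeta_i:=K(u_i-s)_+/(2\sigma)$. Integrating over $u\geq s$ gives
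$$\p(\zeta_i>t\mid u_{i+1},\ldots,u_n)\leq2e^{-t},\qquad\text{so}\qquad\E[e^{\zeta_i/2}\mid u_{i+1},\ldots,u_n]\leq3.$$
Successive conditioning gives the bound on sums. The same argument applied to $(-u_n,\ldots,-u_1)$ gives \eqref{down}.
\end{proof}

\begin{lem}\label{tails}
Let $\kappa>0$, and suppose that $K=\max(4,16/\kappa)$ and $L\leq\kappa\sigma/2$. There is a constant $C_\kappa$ such that, for all $i$, all $\mu\in\R$ and all $t\geq0$:
\begin{itemize}
\item if $m_j\leq\mu-(j-i)\kappa\sigma$ for all $j\geq i$, then $\p(u_i\geq\mu+t\sigma)\leq C_\kappa e^{-t}$;
\item if $m_j\geq\mu+(i-j)\kappa\sigma$ for all $j\leq i$, then $\p(u_i\leq\mu-t\sigma)\leq C_\kappa e^{-t}$.
\end{itemize}
\end{lem}

\begin{proof}
Iterating \eqref{up} gives
\begin{equation}\label{iter}
u_i\leq\max_{0\leq k\leq n-i}\Big(m_{i+k}+K\sigma+kL+\frac{2\sigma}K\sum_{l=i}^{i+k}\zeta_l\Big).
\end{equation}
In the first case, $u_i\geq\mu+t\sigma$ therefore implies that, for some $k$,
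$$\frac12\sum_{l=i}^{i+k}\zeta_l\geq\frac K4(t-K)+\frac{K\kappa k}8\geq t-\frac{K^2}4+2k.$$
This has probability at most $e^{K^2/4-t}\sum_{k\geq0}3^{k+1}e^{-2k}$, and the series converges. The second case is symmetric.
\end{proof}

We now return to the ensemble and set $z_i:=(u_i-m_i)/\sigma$. On this scale, the factor $r$ only imposes the ordering.

\begin{lem}\label{local}
Assume \eqref{regime}, and fix $k$ such that $m_k\sim m$. Given $u_{k+1},\ldots,u_n$, the density of $(z_1,\ldots,z_k)$ is proportional to $\Phi_n\prod_{i\leq k}\tilde g_i(z_i)$, where:
\begin{itemize}
\item each $\tilde g_i$ is deterministic and converges in $L^1$ to the standard Gaussian density;
\item $0\leq\Phi_n\leq\one_{\{u_1>\cdots>u_{k+1}\}}$;
\item for each $\eps>0$, $\Phi_n\to1$ uniformly on the set $\{u_i-u_{i+1}\geq\eps\sigma\text{ for all }i\leq k\}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\tilde g_i$ be the probability density proportional to $g_i(m_i+\sigma z)$. By \eqref{adm}, $\sigma^2U''(m_i+\sigma z)\to1$ locally uniformly in $z$. So $g_i(m_i+\sigma z)/g_i(m_i)\to e^{-z^2/2}$. By \eqref{hyp} with $K=1$, this ratio is at most $e^{-(|z|-1)/2}$, and dominated convergence applies.

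Take $\Phi_n:=\prod_{i\leq k}\prod_{j>i}r(u_i-u_j)$. On the stated set it is at least $(1-e^{-\eps\sigma})^{kn\beta}$, which tends to $1$ by \eqref{regime}.
\end{proof}

\subsection{An isolated largest particle}

\begin{proof}[Proof of Theorem \ref{examples}(i)]
We restrict $n$ to the given subsequence. Let $R_0:=1$. For $j\geq1$, choose $R_j\geq2R_{j-1}$ such that $R_j\geq n^5$ for each of the finitely many $n$ with $\beta_n(n-1)<3j+7$. Define $U$ by $U(0)=U'(0)=0$ and
$$U''(u):=\sum_{j\geq0}\frac1{R_j}\Big(1+\frac{u^2}{R_j^2}\Big)^{-3/4}.$$
The series converges uniformly with all its derivatives, and each term satisfies \eqref{adm} in place of $U''$. All terms have the same integral over $(0,\infty)$, which lies in $(0,3]$. So $U$ is admissible, and
$$U'(R_j)\leq3(j+1)+\sum_{l>j}\frac{R_j}{R_l}\leq3j+4.$$

Take $w=w_U$. For large $n$, let $j\geq1$ satisfy $3j+4\leq\gamma<3j+7$. Then $m\geq R_j\geq n^5$. The term $j=0$ of the series gives $\sigma\leq2m^{3/4}$. Concavity of $U'$ gives $\sigma^2\geq m/U'(m)\geq n^4$. Hence \eqref{regime} holds, and
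$$\frac m{n\sigma}\geq\frac{m^{1/4}}{2n}\to\infty.$$

By \eqref{spacing}, Lemma \ref{tails} applies with $\kappa=1$, $i=2$ and $\mu=m-m/n$. It gives $u_2\leq m-m/n+O_\p(\sigma)$, so $(u_2-m)/\sigma\to-\infty$ in probability. Lemma \ref{local} with $k=1$ then shows that $z_1$ converges in law to $\mathcal N(0,1)$.

Finally, the number of particles above $\exp(m-m/(2n))$ tends to $1$ in probability. By Lemma \ref{counts}(iii), the edge is not Poisson.
\end{proof}

This completes the proof of Theorem \ref{main}(b).

\subsection{The transition at $\beta\asymp n^{1-2/p}$}

Let $U(u)=\frac1p(1+u^2)^{p/2}$. Then $U''(u)=(1+u^2)^{p/2-2}(1+(p-1)u^2)$, and
$$\frac{uU'''(u)}{U''(u)}=\frac{(p-4)u^2}{1+u^2}+\frac{2(p-1)u^2}{1+(p-1)u^2}\in[-3,0].$$
So $U$ is admissible. Suppose that $n\beta\gg1$, which is automatic when $\tau>0$. Then $m\sim(n\beta)^{1/(p-1)}$ and $\sigma^2\sim m^{2-p}/(p-1)$, so \eqref{regime} holds. Moreover,
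$$\theta_n:=\beta\sigma\longrightarrow\theta:=(p-1)^{-1/2}\tau^{p/(2p-2)}\in[0,\infty].$$
For each fixed $i$,
\begin{equation}\label{asym}
m_i\sim m,\qquad m_i-m_{i+1}\sim\theta_n\sigma,\qquad m/n\sim(p-1)\theta_n\sigma.
\end{equation}

\begin{proof}[Proof of Theorem \ref{transition} for $\tau>0$]
Let $\kappa:=\min(1,(p-1)\theta/2)$. By \eqref{spacing} and \eqref{asym}, for fixed $i$ and large $n$, both parts of Lemma \ref{tails} apply with $\mu=m_i$. Hence
\begin{equation}\label{tight}
\limsup_{n\to\infty}\p(|z_i|\geq t)\leq Ce^{-t},\qquad\text{with $C$ independent of $i$ and $t$}.
\end{equation}

\emph{The edge is not Poisson.} Choose an integer $s\geq1$ with $2Ce^{-\kappa s}\leq1/2$, and fix $k>s$. By \eqref{tight}, the count $N((e^{m_k},\infty))$ is tight, and $u_{k-s}>m_k>u_{k+s}$ with probability at least $1/2-o(1)$. So each limit law of this count gives mass at least $1/2$ to $[k-s,k+s]$. A Poisson law gives mass at most $(2\pi j)^{-1/2}$ to the integer $j\geq1$. For large $k$ these limit laws are therefore not Poisson, and Lemma \ref{counts}(iii) applies.

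\emph{The case $\tau=\infty$.} Fix $k$. The variable $z_{k+1}$ is tight, and $m_i-m_{i+1}\gg\sigma$ for $i\leq k$. In Lemma \ref{local}, $\Phi_n$ therefore tends to $1$ uniformly for bounded $(z_1,\ldots,z_{k+1})$. Hence $(z_1,\ldots,z_k)$ converges to a standard Gaussian vector.

\emph{The case $0<\tau<\infty$.} Let $\nu_k$ be the law of independent standard Gaussian variables $z_1,\ldots,z_k$ conditioned on $z_i>z_{i+1}-\theta$ for all $i<k$. Let $\nu$ be a subsequential limit law of the sequence $(z_i)_{i\geq1}$ of the ensemble. We have $(u_i-m)/\sigma=z_i-(i-1)\theta+o(1)$. It is therefore enough to prove that, for each $l$, the law of $(z_1,\ldots,z_l)$ under $\nu_k$ converges to its law under $\nu$ as $k\to\infty$.

By Lemma \ref{local} and \eqref{asym}, under $\nu$ the law of $(z_1,\ldots,z_k)$ given $z_{k+1}$ is $\nu_k$ conditioned on $z_k>z_{k+1}-\theta$. Let $\pi_i$ be the law of $z_i$ under $\nu_i$. Its density is the Gaussian density times a positive nonincreasing function. Under both $\nu$ and $\nu_k$, the sequence $z_k,z_{k-1},\ldots,z_1$ is a Markov chain with the same transitions: given $z_{i+1}=z$, the law of $z_i$ is $\pi_i$ conditioned on $(z-\theta,\infty)$. We now couple these two chains.

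Lemma \ref{tails} applies to the variables $z_i-(i-1)\theta$ under $\nu_k$, with $r=\one_{(0,\infty)}$, $\sigma=1$, $\kappa=\theta$ and $L=\theta/2$. So both chains satisfy $\p(|z_i|>t)\leq Ce^{-t}$, uniformly in $i$ and $k$. In particular, there is $t_0>0$ with $\pi_i((-t_0,\infty))\geq1/2$ for all $i$. The transitions have the following properties.
\begin{itemize}
\item From $z\geq-t_0$, the next state is at most $z-\theta/2$ with probability at least some $c>0$, independent of $z$ and $i$. Indeed, this probability is at least the corresponding one for the Gaussian law, which is positive, continuous in $z$, and tends to $1$ as $z\to\infty$.
\item From $z\leq-t_0$, the next state is at most $-t_0$ with probability at least $c$, by monotonicity in $z$.
\item From $z\leq-t_0$, the transition law dominates the restriction of $\pi_i$ to $(-t_0,\infty)$.
\end{itemize}
Fix $t>0$, and set $b:=\lceil2(t+t_0)/\theta\rceil+1$ and $\eps:=c^{b-1}/2$. Over any block of $b$ steps, the transition laws from all states $z\leq t$ have a common component of mass $\eps$. Couple the chains block by block so as to use this component, and keep them together once they meet. The probability $e_j$ that they differ after $j$ blocks satisfies
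$$e_{j+1}\leq e_j-\eps(e_j-2Ce^{-t}).$$
So the two laws of $(z_1,\ldots,z_l)$ are at total variation distance at most $(1-\eps)^{\lfloor(k-l)/b\rfloor}+2Ce^{-t}$. Let $k\to\infty$ and then $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transition} for $\tau=0$]
Subsequences along which $n\beta$ is bounded are covered by Theorem \ref{main}(b), so we may assume $n\beta\gg1$. We have $\beta\sigma\to0$ and $\beta\log n\to0$. We use Proposition \ref{tool} with $h(x)=x^{-\beta/2}$ on $(0,\infty)$. For this choice,
$$|u-v|^\beta\leq d(e^u,e^v)=\Big|2\sinh\frac{u-v}2\Big|^\beta\leq e^{\beta|u-v|/2}.$$
It suffices to prove $\eta_n(J)\to0$ for the half-line $J:=\{T_n\leq M\}$ with $M$ fixed. Indeed, the same then holds for some $M=M_n\to\infty$.

Apply Lemma \ref{step} with $K=1$. For fixed $i$, iterating \eqref{down} and using \eqref{asym} gives $u_i\geq m-O_\p(\sigma)$. Then \eqref{up} gives $u_i-u_{i+1}=O_\p(\sigma)$. Since $N(J)$ is tight, the logarithms of the particles in $J$ have diameter $O_\p(\sigma)=o_\p(1/\beta)$.

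Fix $D>0$. Over the pairs in $J$ with $|u_i-u_j|\geq n^{-D}$, the maximum of $|1/d-1|$ is therefore bounded and tends to $0$ in probability. By \eqref{var}, $N(J)^2$ is uniformly integrable. So these pairs contribute $o(1)$ to $\eta_n(J)$.

For the remaining pairs, $|1/d-1|\leq|u_i-u_j|^{-1/2}$. Since $|(\log w)'(x)|\leq(1+|\log x|)/x$, Lemma \ref{density}(iii) applies with $s=x/(4+2|\log x|)$. The conditional density of $\log\lam_1$ at $u$ is thus at most $16n^2(2+|u|)$. These pairs contribute at most
$$64\,n^{4-D/2}\big(3+\E\max_i|u_i|\big).$$
By \eqref{iter} and its counterpart for \eqref{down}, $\E\max_i|u_i|=O(m+n\sigma)$, which is at most a power of $n$. The contribution tends to $0$ if $D$ is large enough.
\end{proof}

\section{A perturbation of the Gaussian weight for $\beta\log n\geq c$}\label{sec5}

Let $\varphi(x):=e^{-x^2/2}$. In this section $n$ runs along a subsequence on which $\beta\log n\geq c$. We place beyond the edge a well that holds about one particle. We make it narrow enough for the repulsion between two particles inside it to remain visible.

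\subsection{Adding one well}

\begin{lem}\label{well}
Let $w=\varphi e^W$, where $W$ is smooth and compactly supported. For large $n$, there exist $y\geq n^{1/3}$ and a smooth function $f\geq0$ with compact support in $(y,\infty)$ such that:
\begin{itemize}
\item on the support of $f$, one has $1+f/\varphi\leq x^{21}$ and $|(f/\varphi)'|\leq x^{33}$;
\item under $P^{w+f}_{n,\beta}$, the probabilities $p_k:=\p(N((y,\infty))=k)$ satisfy $p_1/p_0=1+o(1)$ and $2p_2/p_0\leq e^{-c}+o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{The level.} Choose $y$ with $P^w_{n,\beta}(\lam_{(1)}>y)=1/n$. By Lemma \ref{density}(i), $P^w_{n,\beta}(\lam_{(1)}\geq n)\ll1/n$. So $y<n$, and
\begin{equation}\label{between}
P^w_{n,\beta}(y<\lam_{(1)}<n)\geq\frac1{2n}.
\end{equation}

To bound $y$ from below, let $D:=\sup|W'|$. For the weight $\varphi(\cdot+D)$, the ordered particles have a log-supermodular density, because $t\mapsto t_+^\beta$ is log-concave. Under such a density, increasing functions are positively correlated, by the FKG inequality \cite{KR}. The ratio $w/\varphi(\cdot+D)$ is nondecreasing. Hence $\lam_{(1)}+D$ under $P^w_{n,\beta}$ stochastically dominates the largest particle under $P^\varphi_{n,\beta}$.

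By \cite{DE}, the latter is the top eigenvalue of a symmetric tridiagonal matrix with standard Gaussian diagonal entries and first off-diagonal entry $\chi_\gamma/\sqrt2$. Testing on the vector $(1,1,0,\ldots,0)/\sqrt2$ shows that it exceeds $\sqrt\gamma/2$ with probability tending to $1$. Since $n\beta\geq cn/\log n$, we get $y\geq n^{1/3}$. In particular, $w=\varphi$ on $(y,\infty)$ for large $n$.

\emph{One and two particles above the level.} For $k=1,2$ and $x_i>y$, define
$$H_k(x_1,\ldots,x_k):=\frac{n!}{(n-k)!\,Z}\int_{(-\infty,y]^{n-k}}\prod_{i,j}(x_i-z_j)^\beta\,|\Delta_{n-k}(z)|^\beta\prod_jw(z_j)\,\dd z_j,$$
where $Z$ is the $n$-particle partition function of $w\one_{(-\infty,y]}$. For functions $g,g'\in\W_2$ carried by $(y,\infty)$, set
$$\Lambda(g):=\int H_1g,\qquad Q(g,g'):=\iint|x-x'|^\beta H_2(x,x')\,g(x)g'(x')\,\dd x\,\dd x'.$$
For the weight $w\one_{(-\infty,y]}+g$, we have $p_1/p_0=\Lambda(g)$ and $2p_2/p_0=Q(g,g)$. Hence \eqref{pk} gives
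\begin{equation}\label{QL}
Q(g,g)\leq\Lambda(g)^2,\qquad Q(g,g')\leq2\Lambda(g)\Lambda(g').
\end{equation}
The second inequality follows from the first, applied to $g/\Lambda(g)+g'/\Lambda(g')$.

Let $g_0:=\varphi\one_{(y,\infty)}$. By the choice of $y$, $\Lambda(g_0)\leq1/(n-1)$. On the other hand, apply the second inequality of \eqref{pk} to the weight $w\one_{(-\infty,n)}$. With \eqref{between}, it gives $\int_y^nH_1\varphi\geq1/(2n)$. So there is a point $x_*\in(y,n)$ with
\begin{equation}\label{point}
H_1(x_*)\varphi(x_*)\geq\frac1{2n^2}.
\end{equation}

\emph{The well.} Put $x_0:=x_*+1/n$, $h_1:=H_1(x_0)$ and $h_2:=H_2(x_0,x_0)$. The functions $H_k$ are increasing, and $\partial_{x_i}\log H_k\leq n^2$ when $x_i\geq x_0$. They therefore equal $(1+o(1))h_k$ when all their arguments lie in $B:=[x_0,x_0+n^{-3}]$. The average of $|x-x'|^\beta$ over $B^2$ is $2n^{-3\beta}/((1+\beta)(2+\beta))$. Applying \eqref{QL} to $g=n^3\one_B$, we obtain
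$$h_2\,n^{-3\beta}\leq(1+o(1))\,h_1^2.$$

We choose a well that is $n$ times narrower than $B$. Fix a smooth probability density $\psi$ supported in $[0,1]$, and let
$$f(x):=\frac{n^4}{h_1}\,\psi\big(n^4(x-x_0)\big).$$
Then $\Lambda(f)\to1$, and
$$Q(f,f)\leq(1+o(1))\,n^{-4\beta}\,\frac{h_2}{h_1^2}\leq(1+o(1))\,n^{-\beta}\leq e^{-c}+o(1).$$
By \eqref{QL}, replacing $f$ with $g_0+f$ changes both quantities by $O(1/n)$. This proves the second item.

On the support of $f$ we have $0\leq x-x_*\leq2/n$. So \eqref{point} gives $1/h_1\leq2n^2\varphi(x_*)\leq Cn^2\varphi(x)$, with an absolute constant $C$. Hence $f/\varphi=O(n^6)$ and $(f/\varphi)'=O(n^{10})$. The first item follows from $x\geq n^{1/3}$.
\end{proof}

\subsection{Construction of the weight}

\begin{proof}[Proof of Theorem \ref{examples}(ii)]
Let $w_0:=\varphi$. Given $w_{j-1}$, apply Lemma \ref{well} with some large $n=n_j$. This gives a level $y_{n_j}$ and a function $f_j$, and we put $w_j:=w_{j-1}+f_j$. We take $n_j>n_{j-1}$ so large that the following hold.
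\begin{itemize}
\item The errors $o(1)$ in the lemma are at most $1/j$.
\item The supports of $f_1,\ldots,f_{j-1}$ lie to the left of $n_j^{1/3}$.
\item If $j\geq2$, consider the ensemble of $n_{j-1}$ particles and the level $y_{n_{j-1}}$. The ratios $p_1/p_0$ and $2p_2/p_0$ change by at most $1/j$ when $w_{j-1}$ is replaced by any weight that agrees with it on $(-\infty,n_j^{1/3}]$ and is at most $(1+|x|)^{21}\varphi$.
\end{itemize}
The last condition can be met by dominated convergence, since $n_{j-1}$ is fixed.

Let $w:=\varphi+\sum_jf_j$. The supports of the $f_j$ are disjoint and tend to infinity. So $w$ is smooth, $\varphi\leq w\leq(1+|x|)^{21}\varphi$, and $|(\log w)'|\leq|x|+|x|^{33}$. Thus $w\in\W_3$. By construction, along $(n_j)$ we have $p_1/p_0\to1$ and $\limsup2p_2/p_0\leq e^{-c}$.

By \eqref{pk}, the counts $N((y_{n_j},\infty))$ have bounded means, so they are tight. If one of their limit laws were Poisson with mean $\alpha$, we would have $\alpha=1$ and $\alpha^2\leq e^{-c}$, which is impossible. By Lemma \ref{counts}(iii), the edge is not Poisson.
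\end{proof}

This proves the necessity in Theorem \ref{main}(c), and completes the proof of that theorem.

\end{document}
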